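# Sketched Low-Rank Mechanism: Batch Queries within O((log log n)³) of Optimal at Every Database Size

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A batch of linear queries over $n$ unit counts is described by a workload matrix $W$. Yuan et al. [20] proposed the Low-Rank Mechanism for answering such a batch under $\epsilon$-differential privacy, with approximation ratio $O(\chi^2r)$, where $r$ and $\chi$ are the rank and the condition number of $W$. Later mechanisms reduced the ratio to $O(\log^2m)$ for $m$ queries, provided that the database may be arbitrarily large. When the database has at most $N$ records, the optimal error can be much smaller, and the best published ratio that we know of is $\log^{O(1)}m\cdot\log^{3/2}n$. We present the *Sketched Low-Rank Mechanism* (SLRM), a polynomial-time mechanism with ratio $O(\min\{\log\log n,\log r,\log\epsilon N\}^3)$ for every workload, every $N$ and every $\epsilon\le1$. The comparison is with all private mechanisms, including biased, data-dependent and inefficient ones. For $\epsilon$ below an absolute constant, the competitor need only handle non-negative integer counts.

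## 1. INTRODUCTION

Differential privacy [5] protects individuals by requiring that no single record noticeably changes the distribution of the published results. The privacy budget $\epsilon$ quantifies this requirement. Once it is fixed, the task is to make the results as accurate as possible.

We study this task for a batch of $m$ linear queries. The database is a vector $x$ of $n$ unit counts, and the exact answers are $Wx$. Some workloads are far easier than others, so a mechanism is judged by its *approximation ratio*: its expected squared error, divided by the smallest error that any private mechanism attains on the same workload.

That smallest error depends strongly on the number $N$ of records. Suppose that a study has $N=10^3$ patients, each with one of $n=10^8$ possible profiles, and that we want the count of every profile with $\epsilon=1$. The Low-Rank Mechanism (LRM) of [20] has squared error $2\times10^8$ on this workload. Answering zero to every query has squared error at most $10^6$. A mechanism that is near-optimal for unbounded databases can thus be poor for the database at hand. Nikolov, Talwar and Zhang [17, Question 4] asked how well the optimum for a *given* $N$ can be approximated, and obtained a polylogarithmic ratio.

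We reduce the ratio to $O(\Lambda^3)$, where

$$\Lambda=\log\big(16+\min\{\log n,\ r,\ \epsilon N\}\big).$$

Like LRM, our mechanism answers a set of strategy queries of low rank and reconstructs the workload from them. The rank is $O(\epsilon N)$. The new parts are the noise distribution, which is defined by a random convex program, and its analysis. Packing bounds alone do not drive this analysis. We use an arbitrary competing mechanism to compress random *sequences* of database updates. Each compression removes a constant fraction of the information in an update. An update initially carries $O(\log n)$ bits, so $O(\log\log n)$ compressions suffice.

Section 2 discusses earlier work, and Section 3 fixes the model. Section 4 describes SLRM and states its optimality. Section 5 constructs the noise, and Section 6 concludes. All proofs are in Appendix A. The results are theoretical, and we report no experiments.

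## 2. RELATED WORK

Section 2.1 covers the known approximation guarantees and the techniques that we borrow. Section 2.2 covers LRM.

### 2.1 Near-Optimal Mechanisms

For unbounded databases, Hardt and Talwar [9] introduced packing lower bounds and the $K$-norm mechanism. They obtained ratio $O(\log^3m)$ assuming the hyperplane conjecture. Bhaskara et al. [1] obtained $O(\log^2m)$ unconditionally. Neither guarantee applies to the optimum for a given $N$. Even for unbounded databases, our ratio is smaller than theirs whenever $\log\log n=o(\log^{2/3}m)$, which includes all polynomial and quasi-polynomial $n$. For unbounded databases with larger $n$, the bound of [1] can be better.

The closest earlier result is [17, Theorem 4], which gives ratio $O(\log^{O(1)}m\cdot\log^{3/2}n)$ for a given $N$. Błasiok et al. [2] (for concentrated privacy) and Nikolov [16] approximate the optimal sample complexity, up to factors polynomial in the inverse accuracy. Recent work [4, 7, 21] gives bounds for worst-case or structured workloads, rather than a ratio for each workload.

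The outer steps of SLRM are known. Rounding the columns to a net appears in [2, 16]. Random projection followed by least squares is Nikolov's mechanism [16]; see also [4, 17]. Our auxiliary Lemma 2 uses a variant of the geometric lemma of Milman and Szarek [14], based like theirs on Maurey's sampling argument. The random tilts in Section 5 are inspired by stochastic localization [6]. Our potential is the classical Wills functional, whose connection with coding is developed by Mourtada [15]. Conditioning on samples to remove correlation is a familiar device; see, e.g., [19].

### 2.2 Low-Rank Mechanism

Building on the matrix mechanism [10], Yuan et al. [20] factor $W=BA$, add Laplace noise to $Ax$, and multiply by $B$. Their Theorem 2 states ratio $O(\chi^2r)$ for $r>5$, where $\chi$ is the ratio of the extreme non-zero singular values of $W$. The error of LRM does not depend on $N$. Our ratio is independent of $\chi$, is at most $O(\log^3(2r))$, and is measured against a benchmark that is no larger.

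## 3. PRELIMINARIES

We write $|\cdot|$ for the Euclidean norm. Logarithms are natural. The letter $C$ denotes an absolute constant that may change between occurrences. The absolute constants $c_0,C_1,c_1,\kappa_0$ are fixed in the proofs, with the integer $\kappa_0$ chosen last and sufficiently large.

### 3.1 Differential Privacy

Two databases are neighbors if $\|x-x'\|_1\le1$. A mechanism $M$ is $\epsilon$-differentially private ($\epsilon$-DP) on a domain if

$$\Pr(M(x)\in S)\le e^\epsilon\Pr(M(x')\in S)$$

for all events $S$ and all neighbors in that domain. A *histogram* is a vector in $\mathbb Z_{\ge0}^n$, and its *size* is $\|x\|_1$.

### 3.2 Batch Linear Queries

Let $W\ne0$ be an $m\times n$ matrix of rank $r$, with columns $w_j$. Put $\mathrm{rad}(W)=\max_j|w_j|$ and $K_W=\{Wx:\|x\|_1\le1\}$. Let $\|\cdot\|_W$ be the norm on the column span whose unit ball is $K_W$. For an integer $N\ge1$, consider

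$$\inf_{M\ \epsilon\text{-DP}}\ \sup_{\|x\|_1\le N}\mathbb E|M(x)-Wx|^2 .$$

We call this $\mathrm{OPT}_{\mathbb Z}(W,\epsilon,N)$ when privacy and accuracy are required only on histograms of size at most $N$. We call it $\mathrm{OPT}_{\mathbb R}(W,\epsilon,N)$ when both are required on all real vectors with $\|x\|_1\le N$. Clearly $\mathrm{OPT}_{\mathbb Z}\le\mathrm{OPT}_{\mathbb R}$.

### 3.3 Probabilistic Tools

We write $H$, $h$ and $I$ for entropy, differential entropy and mutual information. The letter $G$ denotes a standard Gaussian vector, and $\gamma$ its density. The Gaussian width of $T$ is $w(T)=\mathbb E\sup_{y\in T}\langle G,y\rangle$. We use four standard facts.

**(F1)** If $\xi$ takes at most $e^a$ values and depends arbitrarily on $G$, then $|\mathbb E\langle G,\xi\rangle|\le(2a\,\mathbb E|\xi|^2)^{1/2}$. This follows from $|\mathbb E[G\mid\mathcal E]|^2\le2\log(1/\Pr\mathcal E)$.

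**(F2)** If $\Pi$ has $k$ rows and independent $\mathcal N(0,1/k)$ entries, and $T$ is bounded and symmetric, then $\mathbb E\sup_{y\in T}\big||\Pi y|-|y|\big|\le Cw(T)/\sqrt k$ [11].

**(F3)** If $\theta$ is bounded and independent of $G$, and $y=\theta+G$, then $\mathbb E|\theta-\mathbb E[\theta\mid y]|^2\le2I(\theta;y)$. Indeed, $2I$ is the integral of the non-increasing minimum mean squared error over signal-to-noise ratios in $[0,1]$ [8].

**(F4)** Marginals of log-concave functions are log-concave [18]. A log-concave random vector satisfies $\mathbb E|Y|^4\le C(\mathbb E|Y|^2)^2$ [3].

## 4. WORKLOAD DECOMPOSITION

Algorithm 1 builds a strategy matrix $V$ from $W$. It calls a data-independent procedure $\mathrm{Noise}(V,\kappa)$, described in Section 5. The integer $\kappa\le\epsilon N$ measures how much information a private mechanism can release.

**Algorithm 1** Sketched Low-Rank Mechanism

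1. If $\epsilon N<\kappa_0$, return $0$.
2. If $\epsilon N\ge r^2+\kappa_0$:
   - Set $\kappa=r^2+\kappa_0$.
   - Let $V$ be a maximal set of columns of $W$ that are pairwise more than $1/2$ apart in $\|\cdot\|_W$.
   - Return $Wx+(2/\epsilon)\,\mathrm{Noise}(V,\kappa)$.
3. Otherwise:
   - Set $\kappa=\lfloor\epsilon N\rfloor$, $\kappa'=\lfloor c_1\kappa/(2\log\kappa)\rfloor$ and $n'=\min\{n,\lfloor2e^{\kappa'}\rfloor\}$.
   - Form $W'$ from $n'$ columns of $W$. Start with a non-zero column, and repeatedly add a column farthest from those already chosen.
   - Obtain $x'$ by moving each count $x_j$ to the chosen column nearest to $w_j$.
   - Draw $\Pi$ as in (F2) with $C_1\kappa$ rows. Set $V=\Pi W'$ and $y=Vx'+\mathrm{Noise}(V,\kappa)/\epsilon$.
   - Return $W'\hat x$, where $\hat x$ minimizes $|V\hat x-y|$ subject to $\|\hat x\|_1\le N$.

The analysis of the noise needs only the following property of $V$.

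DEFINITION 1. *Answerability*
*A matrix $V$ is $(\beta,b_0)$-answerable if $\mathrm{rad}(V)\le\beta$ and, for every $\delta\ge2^{-9}$, there is a $\delta$-DP mechanism $M$ on histograms of all sizes with*

$$\big(\mathbb E|M(z)-Vz|^2\big)^{1/2}\le\beta\Big(\frac1\delta+\frac{\|z\|_1}{b_0}\Big).$$

### 4.1 Optimality Analysis

In this subsection $\epsilon\le\epsilon_0:=2^{-12}$. Fix any $\epsilon$-DP mechanism $M^*$ whose expected squared error is at most $\sigma^2$ on histograms of size at most $N$, and put $\rho=\epsilon\sigma$. The algorithm knows neither $M^*$ nor $\sigma$. We begin with what packing arguments say about $W$.

LEMMA 1. *(a) We have $\min\{N,1/\epsilon\}\,\mathrm{rad}(W)\le6\sigma$. Moreover, for every integer $1\le\kappa\le\epsilon N$:*

*(b) At most $2e^\kappa$ columns can be pairwise more than $8\rho/\kappa$ apart.*

*(c) Some orthogonal projection $P$, with kernel of dimension at most $16\kappa$, satisfies $\mathrm{rad}(PW)\le128\rho/\sqrt\kappa$.*

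*(d) For this $P$, the set $K_{PW}$ contains a $(288\rho/\kappa)$-net of at most $e^{4\kappa}$ points.*

The lemma also applies to every column submatrix of $W$, since $M^*$ can be restricted. It implies that a sketch with $O(\kappa)$ rows loses little.

LEMMA 2. *Let $W'$ consist of $n'$ columns of $W$. Let $\kappa$ be an integer with $\log(2n')\le\kappa\le\epsilon N$, and let $L\ge\max\{1,\log\log(2n')\}$. If $\Pi$ has $C_1\kappa$ rows, then with probability at least $1-e^{-\kappa}$ the matrix $V=\Pi W'$ satisfies*

$$\big||Vz|-|W'z|\big|\le\tfrac12|W'z|+\frac{L\rho}{\kappa}\|z\|_1\qquad\text{for all }z\in\mathbb R^{n'}.\tag{1}$$

Next, the accuracy of $M^*$ transfers to the strategy matrix.

LEMMA 3. *Let $W'$ be a column submatrix of $W$, and let $1\le L\le\kappa\le\epsilon N$. Every $V$ satisfying (1), including $V=W'$, is $(C\rho,\kappa/L)$-answerable.*

The central step turns answerability, which is witnessed by an arbitrary mechanism, into explicit additive noise.

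THEOREM 1. *Let $\kappa\ge\kappa_0$, and let $V\ne0$ have $n'$ columns and rank at most $C_1\kappa$. Put*

$$\ell=\log(2en'\kappa^3),\qquad L=\log\ell,$$

*and assume $\ell\le c_1\kappa/\log\kappa$. Let $X=\mathrm{Noise}(V,\kappa)$. Then $Vz+X/\epsilon$ is $\epsilon$-DP on $\mathbb R^{n'}$. If $V$ is $(\beta,\kappa/L)$-answerable, then $\mathbb E|X|^2\le CL^3\beta^2$.*

Combining these statements gives our main result.

THEOREM 2. *For every $W$, every $N\ge1$ and every $\epsilon\le\epsilon_0$, SLRM is $\epsilon$-DP on $\mathbb R^n$. For every real $x$ with $\|x\|_1\le N$,*

$$\mathbb E|\mathrm{SLRM}(x)-Wx|^2\le C\Lambda^3\cdot\mathrm{OPT}_{\mathbb Z}(W,\epsilon,N).$$

*The mechanism has a polynomial-time implementation with the same guarantees.*

In Step 2 the mechanism is unbiased and its error does not depend on $x$. With exact sampling, it therefore also has ratio $O(\Lambda^3)$ for unbounded databases, which is the setting of [20].

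### 4.2 Relaxation on the Privacy Budget

The restriction $\epsilon\le\epsilon_0$ arises because a record of a histogram cannot be subdivided. For real-valued databases, as in [1, 9], it can be lifted.

THEOREM 3. *For every $W$, every $N\ge1$ and every $\epsilon\le1$, there is a polynomial-time mechanism that is $\epsilon$-DP on $\mathbb R^n$ and has expected squared error at most $C\Lambda^3\cdot\mathrm{OPT}_{\mathbb R}(W,\epsilon,N)$ whenever $\|x\|_1\le N$.*

## 5. NOISE ALGORITHM

This section describes the procedure behind Theorem 1. Identify the column span of $V$ with $\mathbb R^k$, write $v_j$ for the columns, and abbreviate $\|\cdot\|=\|\cdot\|_V$. The statement of Theorem 1 is invariant under scaling. We therefore scale $V$ so that

$$k(k+1)\,\mathrm{rad}(V)^2=c_0\le1,$$

and undo the scaling on the output.

Algorithm 2 maintains a convex function $f_t$ and the probability density $\nu_t(z)\propto\exp(-4f_t(z)-5\|z\|)$. Each iteration adds a random quadratic to $f_t$ and then restores the Lipschitz property.

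**Algorithm 2** $\mathrm{Noise}(V,\kappa)$

1. Set $f_0(z)=\|z\|$.
2. For $t=1,\dots,\kappa^3$, draw $\mu_t\sim\nu_{t-1}$ and an independent Gaussian $G_t$, and set
$$f_t(z)=\min_y\Big\{f_{t-1}(y)+\tfrac12|y-\mu_t|^2-\langle G_t,y-\mu_t\rangle+\|z-y\|\Big\}.$$
3. For each $t$, average $|Y-Y'|^2$ over $\kappa^5$ independent pairs from $\nu_t$. Let $\hat t$ have the smallest average.
4. Return $9(Y-Y')$ for fresh independent $Y,Y'\sim\nu_{\hat t}$.

**Convergence Analysis:** A *path* is a sequence $\theta=(\theta_1,\dots,\theta_q)\in(\mathbb R^k)^q$. Its length is $\mathrm{len}(\theta)=\sum_t\|\theta_t-\theta_{t-1}\|$, where $\theta_0=0$. Thus a path of length $s$ records the query answers during updates of total size $s$. We measure the set of these paths by the logarithm of its Wills functional,

$$\Psi_q(s)=\log\int_{\mathbb R^{kq}}\ \max_{\mathrm{len}(\theta)\le s}\gamma(o-\theta)\,do .$$

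Let $\mathrm{var}_t$ be the trace of the covariance of $\nu_t$. If $\Psi_q$ is small, then some iterate has small variance.

LEMMA 4. *We always have $\mathrm{var}_t\le c_0$. If $\kappa\ge2$, $1\le q\le\kappa^3$ and $\Psi_q(\kappa)\le\kappa/2$, then $\sum_{t=0}^{q-1}\mathbb E\,\mathrm{var}_t\le4\kappa+k$.*

It remains to bound $\Psi_q$ from answerability. The next inequality is the link. It says that an accurate private estimate of a *total* limits the information in noisy observations of *all its partial sums*, up to the dependence among the summands. Here $u_{-i}$ denotes all coordinates of $u$ except the $i$-th.

LEMMA 5. *Let $u=(u_i)$ be finitely many random bits, with times $1\le t_1\le t_2\le\dots\le q$ and vectors $\omega_i\in\mathbb R^k$. Let $Z$ be the output on $u$ of a mechanism that is $\delta$-DP under flipping one bit, and suppose that $\mathbb E|Z-\sum_iu_i\omega_i|^2\le\eta^2$. Put $y_t=\sum_{i:t_i\le t}u_i\omega_i+G_t$, with independent Gaussian noise. Then*

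$$I(u;y)\le\sum_iI(u_i;u_{-i})+\delta\,\mathbb E\|u\|_1+q\eta^2/2 .$$

We apply this to updates sampled from a random path. If the samples are strongly dependent, then conditioning on them makes further samples less informative. If they are weakly dependent, then Lemma 5 compresses them. Repeating this dichotomy gives the following bound.

LEMMA 6. *Let $V$ be $(\beta,b_0)$-answerable, let $\ell\ge\max\{3,\log(2en'q)\}$, and let $s>0$. Put $b=12(q\beta^2s^2)^{1/3}$. If $\max\{b,\ell\}\le b_0$, then*

$$\Psi_q(s)\le\Psi_q(s/2)+C(b\log\ell+\ell).$$

**Complexity Analysis:** The nested minimizations defining $f_t(z)$ form a single convex quadratic program with $O(tn')$ variables. Algorithm 2 draws $O(\kappa^8)$ samples from log-concave densities, and $\kappa\le r^2+\kappa_0$. Appendix B shows that approximate samples suffice for pure privacy.

## 6. CONCLUSION

SLRM answers any batch of linear queries in polynomial time, with error within $O(\min\{\log\log n,\log r,\log\epsilon N\}^3)$ of the optimum for the given database size. We have not optimized the constants, and we do not claim that the exponent 3 is tight. Whether a constant ratio can be attained efficiently at every database size remains open.

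# APPENDIX

## A. PROOFS

*Lemma 1:*

PROOF. (a) Let $g=\min\{N,\lfloor1/\epsilon\rfloor\}$. Group privacy gives $\mathbb E|M^*(ge_j)|^2\le e\,\mathbb E|M^*(0)|^2\le e\sigma^2$. Hence $g|w_j|\le(1+\sqrt e)\sigma$, which proves (a).

The other parts use the following packing bound.

(P) At most $2e^\kappa$ histograms of size at most $\kappa/\epsilon$ can have answers that are pairwise more than $4\sigma$ apart.

Indeed, the balls of radius $2\sigma$ around these answers are disjoint. Each has probability at least $3/4$ under its own histogram, and hence at least $e^{-\kappa}/2$ under the empty one.

(b) Put $N_1=\lfloor\kappa/\epsilon\rfloor\ge\kappa/(2\epsilon)$, and apply (P) to the histograms $N_1e_j$.

(c) Let $D=128\rho/\sqrt\kappa$. Select columns one at a time, each at distance more than $D$ from the span of the earlier ones. It suffices to show that this stops before $16\kappa$ selections, since we can then take the span as the kernel of $P$.

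Suppose that $w_1,\dots,w_{16\kappa}$ are selected. Let $g=\lfloor1/(16\epsilon)\rfloor\ge1/(32\epsilon)$, and let $\xi$ be uniform in $\{0,1\}^{16\kappa}$. Fix a point $z$. The $i$-th Gram–Schmidt coordinate of $g\sum_l\xi_lw_l-z$ depends only on $\xi_i,\xi_{i+1},\dots$. Given the bits after $\xi_i$, its magnitude exceeds $gD/2$ with probability at least $1/2$. By the Azuma–Hoeffding inequality, at least $4\kappa$ coordinates are this large, except with probability $e^{-2\kappa}$. In that case the norm exceeds $gD\sqrt\kappa\ge4\sigma$.

So every ball of radius $4\sigma$ contains at most an $e^{-2\kappa}$ fraction of these answers. A maximal separated family then has at least $e^{2\kappa}>2e^\kappa$ members, contradicting (P).

(d) A point of $K_{PW}$ is the mean of a distribution on the vectors $\pm Pw_j$. Averaging $N_1$ samples shows that it lies within $D/\sqrt{N_1}\le128\rho/\kappa$ of a point $PW(x^+-x^-)/N_1$, where $x^\pm$ are histograms of size at most $N_1$. By (P), such points are covered by $4e^{2\kappa}\le e^{4\kappa}$ balls of radius $8\sigma/N_1\le16\rho/\kappa$. Thus $e^{4\kappa}$ balls of radius $144\rho/\kappa$ cover $K_{PW}$. Moving their centers into $K_{PW}$ at most doubles the radius. □

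*Lemma 2:*

PROOF. Put $\tau=L\rho/\kappa$ and $T=\{y\in K_{W'}:|y|\le\tau\}$. We first show that $w(T)\le C\sqrt\kappa\,\tau$.

Apply Lemma 1 to $W'$, and let $\alpha=288\rho/\kappa$. The kernel of $P$ contributes at most $4\sqrt\kappa\,\tau$ to $w(T)$. Let $v(G)\in PT$ maximize $\langle G,\cdot\rangle$. Given $G$, let $\xi_0$ be the average of $\lceil\kappa/\log(2n')\rceil$ independent signed columns of $PW'$, each with mean $v(G)$. Then $\xi_0$ takes at most $e^{2\kappa}$ values.

To define $\xi_{i+1}$, average two copies of $\xi_i$ that are independent given $G$, and round the average to the net of Lemma 1(d). The rounding error has norm at most $\alpha$ and takes at most $e^{8\kappa}$ values. Write $\sigma_i^2=\mathbb E|\xi_i-\mathbb E[\xi_i\mid G]|^2$. By (F1) and the triangle inequality,

$$\mathbb E\langle G,\xi_i\rangle\le\mathbb E\langle G,\xi_{i+1}\rangle+4\alpha\sqrt\kappa,\qquad|\mathbb E[\xi_i\mid G]|\le\tau+i\alpha,\qquad\sigma_{i+1}\le\sigma_i/\sqrt2+\alpha .$$

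Lemma 1(c) gives $\sigma_0^2\le\alpha^2\log(2n')\le\alpha^2e^L$. At $i=\lceil2L\rceil$ we therefore have $\sigma_i\le5\alpha$, and so $\mathbb E|\xi_i|^2\le C\tau^2$. Applying (F1) to this $\xi_i$ yields

$$w(PT)=\mathbb E\langle G,\xi_0\rangle\le4i\alpha\sqrt\kappa+C\sqrt\kappa\,\tau\le C\sqrt\kappa\,\tau .$$

By (F2), for a large integer $C_1\ge32$ the variable $\sup_{y\in T}\big||\Pi y|-|y|\big|$ has mean at most $\tau/4$. It is a $\tau/\sqrt{C_1\kappa}$-Lipschitz function of standard Gaussians. Hence it exceeds $\tau/2$ with probability at most $e^{-C_1\kappa/32}\le e^{-\kappa}$. Finally, $W'z/\max\{\|z\|_1,|W'z|/\tau\}$ lies in $T$ for every $z\ne0$, which gives (1). □

*Lemma 3:*

PROOF. Lemma 1(a) gives $\mathrm{rad}(W)\le6\rho$, and then (1) gives $\mathrm{rad}(V)\le C\rho$.

Let $N_1=\lfloor\kappa/\epsilon\rfloor$. To *truncate* a histogram to a given size, keep at most that many records, in order of column index. On a histogram $z$, proceed as follows.

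1. Draw a Laplace variable $\zeta$ of scale $1/\epsilon$, and set $\hat N=\max\{1,\lceil\|z\|_1+\zeta\rceil\}$. Truncate $z$ to size $\hat N$, obtaining $z'$.
2. Assign the records of $z'$ independently and uniformly to $Q=\lceil2\hat N/N_1\rceil$ parts. Truncate each part to size $N_1$.
3. Run $M^*$ on each part and add the outputs. Project the sum onto $\hat NK_{W'}$, and write the result as $W'\hat z$ with $\|\hat z\|_1\le\hat N$. Return $V\hat z$.

The value $\hat N$ is $\epsilon$-DP. Given $\hat N$, couple the assignments of common records. Each truncation at most doubles the distance between two inputs, so the whole procedure is $5\epsilon$-DP.

Given $\hat N$, the size $S$ of a part before truncation is binomial with mean at most $N_1/2$. Therefore $\mathbb E(S-N_1)_+^2\le2\,\mathbb Ee^{S-N_1}\le2$. The projection does not increase the distance to $W'z'$. So, given $\hat N$, the root mean square of $|W'(\hat z-z')|$ is at most $Q(\sigma+6\sqrt2\rho)$.

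Also $\|z-z'\|_1\le|\zeta|$ and $\hat N\le\|z\|_1+|\zeta|+1$. Hence, in root mean square,

$$|W'(\hat z-z)|\le C\rho\Big(\frac1\epsilon+\frac{\|z\|_1}\kappa\Big),\qquad\|\hat z-z\|_1\le2\|z\|_1+\frac C\epsilon .$$

By (1) and $L\le\kappa$, the root mean squared error of $V\hat z$ is at most $C\rho(1/\epsilon+L\|z\|_1/\kappa)$.

Now let $\delta\ge2^{-9}\ge5\epsilon$, and put $g=\lfloor\delta/(5\epsilon)\rfloor\ge\delta/(10\epsilon)$. Running the procedure on $gz$ and dividing by $g$ gives the mechanism required by Definition 1. □

*Three properties of $\Psi_q$.* These are used in the remaining proofs.

**(W1)** $\Psi_q$ is non-decreasing and concave, and $\Psi_q(0)=0$. Concavity follows from (F4), because the distance from $o$ to $\{\mathrm{len}\le s\}$ is jointly convex in $(o,s)$.

**(W2)** $\Psi_q(s)\le kqs$. Indeed, $\mathrm{rad}(V)\le1$, so the paths lie in $[-s,s]^{kq}$. For this cube the integral equals $(1+2s/\sqrt{2\pi})^{kq}$.

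**(W3)** Every random pair $(o,\theta)$ with finite second moments and $\mathrm{len}(\theta)\le s$ satisfies

$$h(o)+\mathbb E\log\gamma(o-\theta)\le\Psi_q(s).$$

This is the non-negativity of relative entropy. Equality holds when the density of $o$ is proportional to the integrand defining $\Psi_q(s)$ and $\theta$ is the nearest path of length at most $s$.

*Lemma 4:*

PROOF. By induction, each $f_t$ is finite, convex and 1-Lipschitz for $\|\cdot\|$. Hence $\nu_t(z)e^{\|z\|}$ is non-increasing along rays from the origin. In polar coordinates, $\|Y\|$ for $Y\sim\nu_t$ is therefore stochastically dominated by a Gamma variable of shape $k$. It follows that

$$\mathrm{var}_t\le\mathbb E|Y|^2\le k(k+1)\,\mathrm{rad}(V)^2=c_0 .$$

Let $\pi$ be the probability density proportional to $e^{-5\|z\|}$, and let $S_t=\int e^{-4f_t}d\pi$. Then $S_0=(5/9)^k\ge e^{-k}$. Choosing $y=z$ in the definition of $f_{t+1}$ gives

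$$\log\frac{S_{t+1}}{S_t}\ge A(G_{t+1}),\qquad A(G):=\log\mathbb E_{Y\sim\nu_t}\,e^{4\langle G,Y-\mu_{t+1}\rangle-2|Y-\mu_{t+1}|^2}.$$

For independent $Y,Y'\sim\nu_t$, exchanging $Y$ and $Y'$ shows that

$$A(G)+A(-G)=\log\mathbb E_{Y,Y'}\Big[\cosh(4\langle G,Y-Y'\rangle)\,e^{-2|Y-\mu_{t+1}|^2-2|Y'-\mu_{t+1}|^2}\Big].$$

Apply Jensen's inequality, the bound $\log\cosh a\ge a^2/2-a^4/12$, and (F4). Averaging over $G_{t+1}$ and $\mu_{t+1}$, we get

$$2\,\mathbb EA\ge16\,\mathrm{var}_t-C\,\mathrm{var}_t^2-8\,\mathrm{var}_t\ge2\,\mathrm{var}_t,$$

provided that $c_0$ is small enough. Summing over $t$ gives $\sum_{t<q}\mathbb E\,\mathrm{var}_t\le\mathbb E\log S_q+k$.

Put $o_t=\mu_t+G_t$. Unrolling the recursion gives

$$e^{-\min f_q}=\frac{\max_\theta e^{-\mathrm{len}(\theta)}\gamma(o-\theta)}{\prod_t\gamma(o_t-\mu_t)} .$$

Given the past and $\mu_t$, the density of $o_t$ is $\gamma(o_t-\mu_t)$. Taking expectations therefore cancels the denominator. We split the paths by length and use $\Psi_q(j\kappa)\le j\kappa/2$, which follows from (W1):

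$$\mathbb Ee^{-\min f_q}=\int\max_\theta e^{-\mathrm{len}(\theta)}\gamma(o-\theta)\,do\le\sum_{j\ge1}e^{-(j-1)\kappa+\Psi_q(j\kappa)}\le e^\kappa .$$

Since $S_q\le e^{-4\min f_q}$, Jensen's inequality gives $\mathbb E\log S_q\le4\kappa$. □

*Lemma 5:*

PROOF. Let $F_t=(u_i:t_i>t)$. Given $u$, the variables $Z$ and $y$ are independent. The chain rule therefore gives $I(u;y)=I(u,Z;y)=\sum_t(A_t+B_t+R_t)$, where

$$A_t=I(F_t;y_t\mid y_{<t}),\quad B_t=I(Z;y_t\mid y_{<t},F_t),\quad R_t=I(u;y_t\mid y_{<t},F_t,Z).$$

Mutual information is at most the expected divergence from any reference law. For $R_t$, take as reference the Gaussian with identity covariance and mean $Z-\sum_{t_i>t}u_i\omega_i$. This gives $R_t\le\eta^2/2$.

Expand $F_t$ in decreasing order of $i$ and then sum over $t$. We obtain

$$\sum_tA_t=\sum_iI(u_i;y_{<t_i}\mid u_{>i}).$$

Let $a_t=I(u;Z\mid y_{\le t},F_t)$, so that $a_0=0$. Expanding $I(u;Z\mid y_{<t},F_t)$ in two ways gives

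$$B_t+a_t=a_{t-1}+\sum_{i:t_i=t}I(u_i;Z\mid y_{<t},u_{>i}).$$

Sum over $t$ and use $a_q\ge0$. This yields

$$\sum_t(A_t+B_t)\le\sum_iI(u_i;y_{<t_i},Z\mid u_{>i})\le\sum_iI(u_i;u_{<i},Z\mid u_{>i}).$$

The last step holds because $y_{<t_i}$ is generated from $u_{<i}$ and independent noise. The $i$-th term on the right is at most $I(u_i;u_{-i})+I(u_i;Z\mid u_{-i})$. Finally, take as reference the law of $Z$ with $u_i$ set to zero. Privacy gives $I(u_i;Z\mid u_{-i})\le\delta\Pr(u_i=1)$. □

*Lemma 6:*

PROOF. Let $\mathcal A=[q]\times[n']\times\{+,-\}$. For $a=(t,j,\pm)$, let $\phi_a$ be the path that equals $0$ before time $t$ and $\pm v_j$ from time $t$ on. Put $\Phi p=s\sum_ap_a\phi_a$. Then $\mathrm{len}(\Phi p)\le s\|p\|_1$. Moreover, every path of length at most $s$ equals $\Phi p$ for some probability vector $p$.

**States.** A *state* is a random triple $(o,p,U)$, where $o\in\mathbb R^{kq}$, $p\in[0,1]^{\mathcal A}$, $\mathbb E\|p\|_1=1$, and $U$ takes finitely many values. Write $\bar p=\mathbb E[p\mid U]$, and let $H_2$ be the binary entropy. Define

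$$\mathrm{Val}=h(o\mid U)+\mathbb E\log\gamma(o-\Phi p),\qquad\mathcal J=\sum_a\mathbb E\big[H_2(\bar p_a)-H_2(p_a)\big].$$

Equivalently, $\mathcal J=\sum_aI(u'_a;p\mid U)$, where $u'_a$ is a fresh bit with mean $p_a$.

We start from the equality case of (W3), with $U$ constant and $p$ a probability vector. This state has

$$\mathrm{Val}=\Psi_q(s),\qquad\mathcal J\le\sum_a\bar p_a\log(e/\bar p_a)\le\ell .$$

We run one round for each $\lambda=\ell,\ \frac34\ell,\ (\frac34)^2\ell,\dots$ that exceeds $1/64$. Put $d=\lceil b/\lambda\rceil$. We claim that a round transforms a state with $\mathcal J\le\lambda$ so that:

1. the new state has $\mathcal J\le3\lambda/4$;
2. $\mathrm{Val}$ decreases by at most $3d\lambda/2$;
3. $\mathbb E\|p\|_1^2$ increases by at most $1/d$.

**One round.** Given the state, draw independent bits $u_{a,c}$ with mean $p_a$, for $a\in\mathcal A$ and $c\in[d]$. Let $\hat p_a=\frac1d\sum_cu_{a,c}$. Conditional independence gives

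$$I(u;o\mid U)\le I(u;p\mid U)\le d\mathcal J\le d\lambda .\tag{2}$$

The sum of $1/d$ over all rounds is at most $4\ell/b$. So item 3 for the earlier rounds gives

$$\mathbb E\|\hat p\|_1^2\le\mathbb E\|p\|_1^2+1/d\le1+4\ell/b .\tag{3}$$

Let $\mathcal D=\sum_iI(u_i;u_{-i}\mid U)$, where $i$ ranges over $\mathcal A\times[d]$.

*Case 1: $\mathcal D\ge d\lambda/4$.* Replace $U$ by $(U,u)$. By (2), $\mathrm{Val}$ decreases by at most $d\lambda$, and $p$ is unchanged. For each $i=(a,c)$,

$$I(u'_a;p\mid U,u)=I(u'_a;p\mid U)-I(u'_a;u\mid U)\le I(u'_a;p\mid U)-I(u_i;u_{-i}\mid U),$$

because $(u'_a,u_{-i},U)$ has the same law as $(u_i,u_{-i},U)$. Average over $c$ and sum over $a$. The new $\mathcal J$ is at most $\lambda-\mathcal D/d\le3\lambda/4$.

*Case 2: $\mathcal D<d\lambda/4$.* Let $y=\Phi\hat p+G$ with fresh Gaussian noise. Form the two histograms $z_j^\pm=\sum_{t,c}u_{(t,j,\pm),c}$. Take $M$ from Definition 1 with $\delta=\lambda/8\ge2^{-9}$, and put

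$$Z=\frac sd\big(M(z^+)-M(z^-)\big),$$

using independent runs. Each bit affects only one histogram, so $Z$ is $\delta$-DP under flipping a bit. It estimates the final point of the path $\Phi\hat p$. Given $u$, its root mean squared error is at most $s\beta(16/b+\|\hat p\|_1/b_0)$.

By (3) and $\max\{b,\ell\}\le b_0$, we have $\mathbb E\|\hat p\|_1^2/b_0^2\le5/b^2$. So the mean squared error $\eta^2$ of $Z$ satisfies

$$\frac{q\eta^2}2\le\frac{(16+\sqrt5)^2\,q\beta^2s^2}{2b^2}\le\frac b8\le\frac{d\lambda}8 .$$

Apply Lemma 5 conditionally on $U$, and average. Since $\mathbb E\|u\|_1=d$,

$$I(u;y\mid U)\le\mathcal D+d\lambda/8+d\lambda/8\le d\lambda/2 .\tag{4}$$

Define

$$\tilde p=\mathbb E[\hat p\mid y,U],\qquad p'=\mathbb E[\tilde p\mid p,U],\qquad\Delta=\Phi(\tilde p-\hat p).$$

The new state is $(o+\Delta,\ p',\ U)$. We have $\mathbb E[p'\mid U]=\bar p$. Item 3 follows from Jensen's inequality and (3).

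For item 1, symmetry among the $d$ copies gives $\tilde p_a=\Pr(u_{a,c}=1\mid y,U)$ for every $c$. By concavity of $H_2$, the new value $\mathcal J'$ satisfies

$$d\mathcal J'\le\sum_iI(u_i;y\mid U)\le\sum_i\big[I(u_i;u_{<i}\mid U)+I(u_i;y\mid u_{<i},U)\big]\le\mathcal D+I(u;y\mid U)\le\tfrac34d\lambda .$$

For item 2, note that $\Delta$ is a function of $(u,G,U)$. By (2),

$$h(o+\Delta\mid U)\ge h(o\mid u,G,U)\ge h(o\mid U)-d\lambda .$$

Furthermore, $\mathbb E[\Delta\mid o,p,U]=\Phi(p'-p)$. Hence

$$o+\Delta-\Phi p'=(o-\Phi p)+\big(\Delta-\mathbb E[\Delta\mid o,p,U]\big),$$

and the two summands are orthogonal in expectation. By (F3) and (4), $\mathbb E|\Delta|^2\le d\lambda$. So the term $\mathbb E\log\gamma$ decreases by at most $d\lambda/2$. This proves the claim.

**The final state.** There are $O(\log\ell)$ rounds, and $d\lambda\le b+\lambda$ in each. The final state therefore satisfies

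$$\mathcal J\le1/64,\qquad\mathrm{Val}\ge\Psi_q(s)-C(b\log\ell+\ell).\tag{5}$$

The quantity $\mathcal J$ is the sum over $a$ of the expected divergence between Bernoulli laws with means $p_a$ and $\bar p_a$. Each divergence is at least $(\sqrt{p_a}-\sqrt{\bar p_a})^2$. By the Cauchy–Schwarz inequality,

$$\mathbb E\|p-\bar p\|_1\le\sqrt{\mathcal J}\,\Big(\mathbb E\sum_a(\sqrt{p_a}+\sqrt{\bar p_a})^2\Big)^{1/2}\le2\sqrt{\mathcal J}\le\tfrac14 .$$

The positive integer $J=1+\lfloor4\|p-\bar p\|_1\rfloor$ has mean at most 2, so $H(J)\le\log4$. The path $\Phi(p-\bar p)$ has length at most $Js/4$. Apply (W3) to the pair $(o-\Phi\bar p,\ \Phi(p-\bar p))$ conditionally on $(U,J)$, and then use (W1):

$$\mathrm{Val}\le H(J)+\mathbb E\,\Psi_q(Js/4)\le\log4+\Psi_q(s/2).$$

Together with (5), this proves the lemma. □

*Theorem 1:*

PROOF. Condition on all randomness except the final sample $Y$. None of it depends on the data. The function $\log\nu_{\hat t}$ is 9-Lipschitz for $\|\cdot\|$, so the log-density of $X/\epsilon$ is $\epsilon$-Lipschitz. Since $\|Vz-Vz'\|\le\|z-z'\|_1$, privacy follows.

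For accuracy, let $c_2$ be a small absolute constant and put

$$q=\min\big\{\kappa^3,\ \lfloor c_2\kappa/(L^3\beta^2)\rfloor\big\}.$$

Suppose first that $q\ge1$. For $s\le\kappa$, the parameter $b$ of Lemma 6 satisfies

$$b\le12c_2^{1/3}(\kappa/L)(s/\kappa)^{2/3}\le\kappa/L .$$

Also $L\le\log\kappa$, and so $\ell\le\kappa/L$. Apply Lemma 6 at $s=\kappa,\kappa/2,\dots$ until $s\le1/(kq)$, and finish with (W2). This takes $O(\log\kappa)$ applications, and the values of $b$ decrease geometrically. Therefore

$$\Psi_q(\kappa)\le1+Cc_2^{1/3}\kappa+C\ell\log\kappa\le\kappa/2,$$

once $c_1,c_2$ are small and $\kappa_0$ is large. Lemma 4 now gives $\mathbb E\min_t\mathrm{var}_t\le C\kappa/q$.

Our scaling gives $\kappa^{-2}\le C\,\mathrm{rad}(V)^2\le C\beta^2$. So $\kappa/q\le CL^3\beta^2$, whichever term defines $q$. If $q=0$, then $\mathrm{var}_t\le c_0\le CL^3\beta^2$ directly. In all cases, $\mathbb E\min_t\mathrm{var}_t\le CL^3\beta^2$.

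By (F4) and Chebyshev's inequality, all the averages in Step 3 of Algorithm 2 have relative error at most $1/2$, except with probability $C\kappa^{-2}$. Hence

$$\mathbb E|X|^2=162\,\mathbb E\,\mathrm{var}_{\hat t}\le C\,\mathbb E\min_t\mathrm{var}_t+C\kappa^{-2}\le CL^3\beta^2 .\qquad□$$

*Theorem 2:*

PROOF. It suffices to bound the error by $C\Lambda^3\sigma^2$, and then let $\sigma^2$ decrease to $\mathrm{OPT}_{\mathbb Z}$.

Step 1 of Algorithm 1 is trivially private. By Lemma 1(a), its squared error is at most $N^2\mathrm{rad}(W)^2\le36\kappa_0^2\sigma^2$.

In Step 2, a volume comparison shows that $V$ has $n'\le5^r\le5^{\sqrt\kappa}$ columns. In Step 3 we have $n'\le2e^{\kappa'}$. In both cases $\ell\le c_1\kappa/\log\kappa$ for large $\kappa_0$, so Theorem 1 applies. In both cases we also have $\kappa\le\min\{\epsilon N,Cr^2\}$ and $n',r\le n$. Thus

$$L\le\log\kappa\le C\log(16+\min\{r,\epsilon N\}),\qquad\ell\le C\log(2n).\tag{6}$$

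It follows that $L\le C\Lambda$.

*Step 2.* Maximality gives $K_W\subseteq K_V+\frac12K_W$, and hence $K_W\subseteq2K_V$. Neighboring answers therefore differ by at most 2 in $\|\cdot\|_V$. The log-density of $2X/\epsilon$ is $(\epsilon/2)$-Lipschitz, which gives privacy. By Lemma 3 and Theorem 1, the error is at most $CL^3\rho^2/\epsilon^2=CL^3\sigma^2$.

*Step 3.* The linear map $x\mapsto x'$ does not increase $\ell_1$ norms. Privacy follows from Theorem 1 and post-processing.

If $n'=n$, then $W'x'=Wx$. Otherwise, Lemma 1(b) with $\kappa'$ in place of $\kappa$ shows that every column is within $8\rho/\kappa'$ of a chosen one. Indeed, a column farther away would give $n'+1>2e^{\kappa'}$ separated columns. In this case $\log n\ge\kappa'$, which together with (6) gives $\log\kappa\le C\Lambda$. So in both cases

$$|W'x'-Wx|\le C\Lambda\sigma,$$

using $8N\rho/\kappa'\le C\sigma\log\kappa$ in the second.

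Suppose that (1) holds. Projection onto a convex set is a contraction, so $|V(\hat x-x')|\le|X|/\epsilon$. Since $\|\hat x-x'\|_1\le2N$, inequality (1) gives

$$|W'(\hat x-x')|\le2|X|/\epsilon+8L\sigma .$$

By Lemma 3 and Theorem 1, the mean square of the right side is at most $CL^3\sigma^2$.

By Lemma 2, (1) fails with probability at most $e^{-\kappa}$. The output and $Wx$ always lie in $NK_W$, whose diameter is at most $24\kappa\sigma$ by Lemma 1(a). Failure therefore contributes $O(\sigma^2)$.

The implementation is given in Appendix B. □

*Theorem 3:*

PROOF. For $\epsilon\le\epsilon_0$, use Theorem 2. Otherwise put $a=\lfloor\epsilon/\epsilon_0\rfloor$, and let $M$ be $\epsilon$-DP on real vectors with $\|x\|_1\le N$.

For each histogram $z$ of size at most $4aN$, let $p_z$ be the density of $M(z/4a)$ with respect to a common measure. Group privacy gives $p_{z'}\le e^{\epsilon(1+\|z-z'\|_1/4a)}p_z$. Hence

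$$p_z^+=\max_{z'}\,e^{-\epsilon\|z-z'\|_1/4a}\,p_{z'}$$

lies between $p_z$ and $e\,p_z$. After normalization, these densities form a mechanism with budget $\epsilon/(2a)\le\epsilon_0$, whose error is at most $e$ times that of $M$. Multiplying its output by $4a$ shows that

$$\mathrm{OPT}_{\mathbb Z}(W,\epsilon_0,4aN)\le16e\,a^2\,\mathrm{OPT}_{\mathbb R}(W,\epsilon,N).$$

Now run SLRM with parameters $(\epsilon_0,4aN)$ on $ax$, and divide its output by $a$. The privacy budget is $a\epsilon_0\le\epsilon$. Since $4a\epsilon_0N\le4\epsilon N$, Theorem 2 gives the stated error. □

## B. IMPLEMENTATION OF THE MECHANISM

We work with real arithmetic, and treat Gaussian sampling and linear and convex quadratic programming as polynomial-time primitives. These cover the selection of columns, the evaluation of $f_t$, and the final least squares step. It remains to sample from $\nu_t$.

**Sampling.** Change coordinates by $(VV^T)^{-1/2}$. Then $|z|\le\|z\|\le\sqrt{n'}\,|z|$, and the log-concave density $\nu_t$ satisfies

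$$e^{-9\sqrt{n'}|z|}\le\nu_t(z)/\nu_t(0)\le e^{-|z|}.$$

By [13], such a density can be sampled within total variation distance $\tau$ using $\mathrm{poly}(k,n',\log(1/\tau))$ evaluations and operations.

**Preserving pure privacy.** We mix the output with a uniform distribution, a standard device (see, e.g., [12]). First double the noise in Algorithm 1, so that the version with exact samples is $(\epsilon/2)$-DP. Then post-process its output as follows, with $R=\mathrm{rad}(W)$.

1. Clip it to the cube $[-NR,NR]^m$.
2. Round it to a grid $\Gamma$ of spacing $R/\sqrt m$ in that cube.
3. With probability $\vartheta=1/(2mN^2)$, replace it by a uniform point of $\Gamma$.

For $\|x\|_1\le N$, these steps increase the root mean squared error by $O(R)$, which is $O(\sigma)$ by Lemma 1(a). On every input, each point of $\Gamma$ now has probability at least $\vartheta/|\Gamma|$.

Run the samplers so that their total variation errors sum to at most $\epsilon\vartheta/(10|\Gamma|)$. Every output probability then changes by a factor within $1\pm\epsilon/10$. The implemented mechanism is therefore $\epsilon$-DP, and its error increases by at most a constant factor. Since $\log|\Gamma|=O(m\log(2mN))$, the running time is polynomial in the size of $W$, in $\log N$ and in $\log(1/\epsilon)$.
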